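# Optimal Group Testing: Short Proofs of the Threshold Policy and the Robust Structural Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aprahamian, Bish and Bish showed that, for a test with constant sensitivity and specificity, the optimal real-valued Dorfman group size follows a threshold policy in the prevalence rate and has a closed form whenever it is finite. We give a short, self-contained proof in which the two thresholds arise as the maxima of $xe^{-x}$ and $x^2e^{-x}$. The same change of variables proves their two theorems on the mini-max regret problem under the original hypotheses. Their root-finding algorithm, which applies up to the lower threshold, is correct because a single function is strictly concave. Their bounds on the real-valued robust group size follow without differentiating the regret in the prevalence rate. The argument also repairs a step in the original proof of the lower bound, and an example shows that this bound must be rounded down for integer group sizes.

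**Keywords:** Group testing; Dorfman testing; threshold policy; mini-max regret; Lambert W function

## 1 Introduction and Motivation

In Dorfman's screening scheme [3], specimens are pooled in groups of size $n$, and the members of each positive pool are retested individually. Larger pools save first-stage tests but trigger more retesting. The best compromise depends on the prevalence rate $p$, which may be known only approximately.

For perfect tests, this problem has a long history. Pooling beats individual testing exactly when $n(1-p)^n>1$, a comparison that goes back to [3]. Samuels [5] determines the optimal integer group size, Turner, Tidmore and Young [6] treat the problem by calculus, and a Lambert W solution of the first-order condition appears in the course notes [7]. Malinovsky and Albert [4] study the integer mini-max regret design when $p$ is unrestricted or bounded above.

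Aprahamian, Bish and Bish [1] allow imperfect tests and prove three theorems. Their Theorem 1, on which the rest of their paper is built, characterizes the optimal real group size for every known $p$. Their Theorems 2 and 3 solve the mini-max regret problem over an interval of prevalence rates. We know of no other proof of these statements in this generality. Our numbering of, and comments on, results in [1] refer to its July 2019 version.

Our contribution is a simpler proof of all three theorems.

- **The threshold policy** is read off from the signs of two expressions. This removes the second-derivative root count, the argument by contradiction, and the evaluation of the objective at a Lambert W expression used in [1].
- **The root-finding algorithm** is justified by one concavity statement, which replaces Lemmas 5–7 of [1].
- **The bounds on the robust group size** follow by comparing slopes in $n$. This removes the nested Lambert W functions and the monotonicity analysis of the stationary points.

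The Lambert W function serves only to name two roots, and no result of [1] is assumed. Three of our ingredients are not new. The first sign test is the classical comparison above, adapted to imperfect tests. The derivative of the optimal value is obtained by the standard envelope argument. The device of comparing two group sizes at a prevalence rate that is worst for one of them appears in [4, Appendix C].

Section 2 sets up the model. Sections 3 and 4 state the deterministic and robust results, Section 5 examines an integer instance, and Section 6 concludes. The proofs are in Appendix A.

## 2 The Notation, Assumptions, and the Decision Problem

Subjects are positive independently with probability $p\in(0,1)$. The sensitivity $Se$ and specificity $Sp$ do not depend on the group size, and $c\equiv Se+Sp-1\in[0,1]$. A pool tests positive with probability $Se-c(1-p)^n$, so the expected number of tests per subject is

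$$\mathbb E[T(n)]=\frac1n+Se-c(1-p)^n. \tag{1}$$

As in the proofs of [1], $n$ is real unless stated otherwise. We work on $n>0$; the constraint $n\ge1$ turns out not to bind. Put

$$\lambda\equiv-\ln(1-p),\qquad F(n,\lambda)\equiv\mathbb E[T(n)]-Se=\frac1n-ce^{-\lambda n}. \tag{2}$$

We write $F'$ for $\partial F/\partial n$ and omit $\lambda$ when it is fixed. We admit $n=\infty$, with the limiting value $F(\infty)=0$. The deterministic problem is to find a minimizer $n_d^*$ of $F$.

If $c=0$, then $F=1/n$ and both thresholds below are zero. Theorem 1 is then immediate, and Theorems 2 and 3 are vacuous. We therefore assume $c>0$.

## 3 The Deterministic Group Testing Problem

Let $\varphi(x)\equiv xe^{-x}$ and $\psi(x)\equiv x^2e^{-x}$ for $x>0$. Since $(x^je^{-x})'=(j-x)x^{j-1}e^{-x}$, these functions behave as follows.

**Property 1.** *Each of $\varphi$ and $\psi$ increases strictly from $0$ to its maximum and then decreases strictly to $0$. The maxima are $\varphi(1)=1/e$ and $\psi(2)=4/e^2$.*

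The thresholds of [1] are

$$\underline p\equiv1-e^{-c/e},\qquad \bar p\equiv1-e^{-4c/e^2}, \tag{3}$$

which correspond to $\lambda=c\max\varphi$ and $\lambda=c\max\psi$. For $z\in[-1/e,0)$, let $W_0(z)\ge-1\ge W_{-1}(z)$ denote the real solutions of $we^w=z$ [2]. For $p\le\bar p$, define

$$n_j=n_j(p)\equiv-\frac2\lambda\,W_j\!\left(-\frac12\sqrt{\lambda/c}\right),\qquad j\in\{0,-1\}. \tag{4}$$

On substituting $w=-x/2$, this definition says that $\lambda n_0\le2\le\lambda n_{-1}$ are the positive solutions of

$$c\,\psi(x)=\lambda. \tag{5}$$

Because $\psi(1)=1/e$, we have $\lambda n_0\le1$ if and only if $p\le\underline p$.

The proof rests on two identities, both immediate from Eq. (2):

$$nF(n)=1-\frac c\lambda\,\varphi(\lambda n),\qquad n^2F'(n)=\frac c\lambda\,\psi(\lambda n)-1. \tag{6}$$

The first decides whether any finite group is as good as an infinite one. The second decides whether the objective ever increases.

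**Theorem 1** ([1, Theorem 1 and Lemma 1]). *For every $p\in(0,1)$, $\mathbb E[T(n)]$ tends to $Se$ from above as $n\to\infty$. Over real $n>0$:*

(i) *If $p\ge\bar p$, then $\mathbb E[T(n)]$ is strictly decreasing, and $n_d^*=\infty$.*

(ii) *If $\underline p<p<\bar p$, then $n_0$ is a local but not a global minimizer, and $n_d^*=\infty$.*

(iii) *If $p\le\underline p$, then $n_d^*=n_0$ is a global minimizer.*

*Moreover, if $p<\bar p$, the only stationary points are $n_0<n_{-1}$. The objective is strictly increasing between them and strictly decreasing on either side.*

The second identity in Eq. (6) can also be written as

$$n^2F'(n,\lambda)=cn\,\varphi(\lambda n)-1\le\frac{cn}{e}-1. \tag{7}$$

Setting $n=n_0$ gives the following bound.

**Corollary 1.** *For $p\le\bar p$, we have $n_0(p)\ge e/c>1$, and $n_0(p)=e/c$ exactly when $p=\underline p$.*

## 4 The Robust Group Testing Problem

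Suppose now that $p$ is known only to lie in $[a,b]$, where $0<a<b<1$. Let $[\alpha,\beta]$ be the corresponding range of $\lambda$. Define

$$V(\lambda)\equiv\inf_nF(n,\lambda),\qquad R(n,\lambda)\equiv F(n,\lambda)-V(\lambda),\qquad M(n)\equiv\max_{\lambda\in[\alpha,\beta]}R(n,\lambda).$$

Thus $R=\mathbb E[T(n)]-\mathbb E[T(n_d^*(p))]$ is the regret, and a robust group size $n_r^*$ is a minimizer of $M$. The function $V$ is a finite-valued infimum of increasing concave functions of $\lambda$. It is therefore non-decreasing and continuous on $(0,\infty)$, and the maximum defining $M$ is attained.

For $p>\underline p$, Theorem 1 gives $R=F$, which increases with $p$. Stationary points of the regret therefore need to be sought only for $p\le\underline p$. On that range, fix $n$ and let $D(p)\equiv\partial R/\partial p$, taken from the left at $\underline p$. The algorithm of [1] uses the auxiliary function

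$$h(p)\equiv n-\frac{1}{2\lambda\left(1+W_0\!\left(-\tfrac12\sqrt{\lambda/c}\right)\right)}=n-\frac1{\lambda(2-u)},\qquad u\equiv\lambda n_0\in(0,1]. \tag{8}$$

The next lemma explains its role.

**Lemma 1.** *Fix $n>0$. On $0<\lambda\le c/e$, the function $G(\lambda)\equiv\ln(cnu)-\lambda n$ has the same sign as $D$, has derivative $-h$, and is strictly concave.*

We restate the algorithm with its repeated branches merged. To *search* an interval is to multiply the signs of $D$ at its two ends and, if the product is at most zero, to compute and report a zero of $D$ in that interval. At an open end, the sign just inside the interval is used. Empty intervals are skipped.

**Algorithm 1** (Regret Root-finding Algorithm, RRA [1]).

1. If $h(a)h(b)>0$, search $[a,b]$ and stop. Otherwise, compute the root $\tilde p$ of $h$ in $[a,b]$.
2. If $D(\tilde p)<0$, stop.
3. If $D(\tilde p)=0$, report $z=\tilde p$ and go to Step 6.
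4. If $D(a)>0$ and $D(b)>0$, stop.
5. Compute and report a zero $z$ of $D$, in $[a,\tilde p]$ if $D(a)\le0$ and in $[\tilde p,b]$ otherwise.
6. Search $[a,z)$. If nothing is found, search $(z,b]$. Stop.

**Theorem 2** ([1, Theorem 2]). *If $b\le\underline p$, then for each $n>0$ the regret has at most two stationary points in $p\in[a,b]$, and RRA finds all of them.*

It remains to restrict the range of group sizes.

**Theorem 3** (cf. [1, Theorem 3]). *Let $a\le\underline p$ and $m\equiv n_0(\min\{b,\bar p\})$.*

(i) *$M$ is strictly decreasing on $(0,m]$. In particular, over real group sizes, $n_r^*\ge m$.*

(ii) *$M$ is strictly decreasing on $[n_{-1}(a),\infty)$, and*
$$\lim_{n\to\infty}M(n)=M(\infty)=c(1-a)^{n_0(a)}-\frac1{n_0(a)}.$$

**Remark 1.** For $b>\underline p$, the proof of part (i) in [1] (Cases II and III) uses the inequality $m\le n_0(\underline p)$. By Corollary 1, in fact $m>n_0(\underline p)$ in that case. The conclusion is nevertheless true, and Appendix A supplies the missing estimate.

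The two monotonicity statements immediately reduce the integer problem to a finite search.

**Corollary 2.** *If $a\le\underline p$, the minimum of $M$ over $\{1,2,\dots\}\cup\{\infty\}$ is attained at $\infty$ or at an integer $n$ with $\lfloor m\rfloor\le n\le n_{-1}(a)$.*

## 5 Case Study

The enumeration preceding Corollary 6 of [1] starts at $\lceil m\rceil$. The following instance shows that $\lfloor m\rfloor$ must be included, so the bound $n_r^*\ge m$ does not carry over to integer group sizes.

Take $Se=Sp=1$ and $[a,b]=[0.045,0.05]$. Since $5\beta<2$ and $25\beta(0.95)^5<0.993$, Eq. (5) gives $m>5$. By Theorem 3(i), $M(n)>M(5)$ for $n<5$.

For every $p\in[a,b]$, we have $F(5)\le0.2-0.95^5<0$ and

$$F(6)-F(5)=p(1-p)^5-\tfrac1{30}\ge0.045\,(0.95)^5-\tfrac1{30}>0.$$

Theorem 1 then gives $n_0(p)<6$, and hence $F(n)\ge\min\{F(6),0\}>F(5)$ for $6\le n\le\infty$. The unique integer minimizer of $M$ is therefore $5$, whereas $\lceil m\rceil=6$.

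## 6 Conclusions

In the variable $x=-n\ln(1-p)$, the threshold policy of [1] is a statement about the peaks of $xe^{-x}$ and $x^2e^{-x}$. The robust results follow from the same two functions, through one concavity computation and a comparison of slopes. These arguments use the assumption that test accuracy does not depend on the group size, so models with dilution would need a separate analysis.

## References

[1] H. Aprahamian, D. R. Bish, and E. K. Bish. Optimal group testing: Structural properties and robust solutions, with application to public health screening. *INFORMS Journal on Computing*, 2020. doi:10.1287/ijoc.2019.0942. Manuscript version of July 2019.

[2] R. M. Corless, G. H. Gonnet, D. E. G. Hare, D. J. Jeffrey, and D. E. Knuth. On the Lambert W function. *Advances in Computational Mathematics*, 5(1):329–359, 1996.

[3] R. Dorfman. The detection of defective members of large populations. *The Annals of Mathematical Statistics*, 14(4):436–440, 1943.

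[4] Y. Malinovsky and P. S. Albert. A note on the minimax solution for the two-stage group testing problem. *The American Statistician*, 69(1):45–52, 2015. arXiv:1410.0979.

[5] S. M. Samuels. The exact solution to the two-stage group-testing problem. *Technometrics*, 20(4):497–500, 1978. (As summarized in [4].)

[6] D. W. Turner, F. E. Tidmore, and D. M. Young. A calculus based approach to the blood testing problem. *SIAM Review*, 30, 1988. (Cited for credit; not consulted.)

[7] University of Pennsylvania. Math 210 course notes on pooled blood testing, Fall 2001. https://www2.math.upenn.edu/~kazdan/210/notes-misc/brian_abrams/fall01/doc/blood.pdf

## A Mathematical Proofs

**Proof of Theorem 1.** We apply Property 1 to the two identities in Eq. (6). By the first, $nF(n)\to1$, so $F(n)\to0$ from above.

If $\lambda\ge4c/e^2$, the second identity gives $F'\le0$, with equality at no more than one point. This proves (i).

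If $\lambda<4c/e^2$, the second identity and Eq. (5) show that $F'$ is negative on $(0,n_0)$, positive on $(n_0,n_{-1})$, and negative on $(n_{-1},\infty)$. This proves the last assertion of the theorem. In particular, $n_0$ minimizes $F$ on $(0,n_{-1}]$, and $F>0$ on $[n_{-1},\infty)$, where it decreases to $0$.

If also $\lambda>c/e$, the first identity gives $F(n)>0=F(\infty)$ for every finite $n$. This proves (ii).

If instead $\lambda\le c/e$, then $1/\lambda<n_{-1}$ gives
$$F(n_0)\le F(1/\lambda)=\lambda-c/e\le0.$$
This proves (iii). $\square$

**Proof of Lemma 1.** By Eq. (5), $\lambda=cu^2e^{-u}$. The right side has positive derivative for $0<u<2$, so $u$ is a smooth, strictly increasing function of $\lambda$. Logarithmic differentiation gives
$$\frac1u\frac{du}{d\lambda}=\frac1{\lambda(2-u)},\qquad\text{and hence}\qquad\frac{dG}{d\lambda}=\frac1{\lambda(2-u)}-n=-h.$$
Now $\lambda(2-u)=c\,\varphi(u)\cdot u(2-u)$, and both $\varphi(u)$ and $u(2-u)$ are positive and strictly increasing on $(0,1]$. Thus $dG/d\lambda$ is strictly decreasing.

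By Theorem 1, $V=F(n_0,\lambda)$ and $F'(n_0,\lambda)=0$. The chain rule gives $dV/d\lambda=cn_0e^{-u}=1/u$, so
$$\frac{\partial R}{\partial\lambda}=cne^{-\lambda n}-\frac1u=\frac{e^{G}-1}{u}.$$
Since $d\lambda/dp>0$, $D$ has the sign of $G$. $\square$

**Proof of Theorem 2.** By Lemma 1, the stationary points correspond to the zeros of the strictly concave function $G$, so there are at most two. If $h(a)h(b)>0$, then $G$ is strictly monotone on $[\alpha,\beta]$, and the search in Step 1 is exact.

Otherwise, $G$ has its unique maximum at $p=\tilde p$. A negative maximum means that there is no zero (Step 2). A maximum equal to zero is the only zero (Step 3), and Step 6 then adds nothing. If $G$ is positive at both ends, it is positive throughout by concavity (Step 4).

In the remaining case, the maximum is positive and $G\le0$ at some end, so the zero $z$ in Step 5 exists. There is at most one other zero. Such a zero differs from $\tilde p$, so it is either an endpoint of $[a,b]$ or a point where $G$ changes sign. Step 6 therefore detects it exactly when it exists. $\square$

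**Proof of Theorem 3.** We use the following observation. If $n'<n$, if $\lambda$ attains the maximum $M(n)$, and if $F(\cdot,\lambda)$ is strictly decreasing on $[n',n]$, then
$$M(n')\ge R(n',\lambda)>R(n,\lambda)=M(n). \tag{9}$$

*Part (i), Case I: $b\le\underline p$.* For $t<m$ and $\lambda\le\beta$, we have $\lambda t\le\beta t<1$. As $\varphi$ increases on $(0,1]$, Eq. (7) and Theorem 1 give $F'(t,\lambda)\le F'(t,\beta)<0$. Now apply Eq. (9).

*Part (i), Case II: $b>\underline p$.* Put
$$\gamma\equiv\min\{\beta,4c/e^2\}\in[\alpha,\beta],\qquad w\equiv\gamma m\in(1,2],\qquad s\equiv1-1/w\in(0,\tfrac12].$$
Eq. (5) gives $cm=e^w/w$. Also, $e^{w-1}\le2w-1$ on $[1,2]$, because this holds at both ends and the exponential is convex. Consequently,
$$F(m,\gamma)=\frac sm,\qquad\frac{cm}{e}-1\le s. \tag{10}$$

Fix $n\le m$. By Theorem 1, $V(\gamma)=0$ and $F(\cdot,\gamma)$ is strictly decreasing on $(0,m]$, so
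$$M(n)\ge F(n,\gamma)\ge s/m.$$
Consider any $\lambda\in[\alpha,\beta]$ for which $F(\cdot,\lambda)$ is not strictly decreasing on $(0,n]$. By Eq. (9), it suffices to show that such a $\lambda$ does not attain $M(n)$. Theorem 1 shows that $\lambda<4c/e^2$ and that the corresponding $n_0$ is less than $n$. Since $\lambda\le\beta$ and $\lambda\ne\gamma$, it follows that $\lambda<\gamma$.

If $\lambda>c/e$, then $R(n,\lambda)=F(n,\lambda)<F(n,\gamma)\le M(n)$.

If $\lambda\le c/e$, then $V(\lambda)=F(n_0,\lambda)$. Eqs. (7) and (10) give $F'(t,\lambda)\le s/t^2$ for $t\le m$, and Corollary 1 gives $1/n_0\le c/e$. Therefore
$$R(n,\lambda)=\int_{n_0}^nF'(t,\lambda)\,dt\le s\left(\frac ce-\frac1m\right)\le\frac{s^2}{m}<\frac sm\le M(n).$$

*Part (ii).* For $t>n_{-1}(a)$ and $\lambda\ge\alpha$, we have $\lambda t\ge\alpha t>2$. As $\varphi$ decreases on $[1,\infty)$, Eq. (7) and Theorem 1 give $F'(t,\lambda)\le F'(t,\alpha)<0$. Eq. (9) then gives the monotonicity.

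Finally, $|F(n,\lambda)|\le1/n+e^{-\alpha n}\to0$ uniformly on $[\alpha,\beta]$. Since $V$ is non-decreasing,
$$M(n)\to\max_{\lambda\in[\alpha,\beta]}\{-V(\lambda)\}=-V(\alpha)=c(1-a)^{n_0(a)}-\frac1{n_0(a)},$$
where the last equality is Theorem 1(iii). $\square$
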